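# A Short Proof of the Asymptotic PAC Guarantee for Prediction Sets under Unknown Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction set calibrated in one population can lose its coverage in another. For unknown covariate shift, Qiu, Dobriban and Tchetgen Tchetgen introduced the method PredSet-1Step and bounded the error in its confidence level. We give an elementary proof of this guarantee. The idea is to cut each cross-fitting fold in two, in the analysis only, so that every remainder term ignores a fixed fraction of the sample. The classical Berry–Esseen theorem then suffices, with no empirical process theory or efficiency theory. The resulting finite-sample bound is linear in the product bias, where the original has a square root, and it dispenses with three of the original conditions. The original inequality follows under a comparison of rates that its proof takes for granted. We show that it is false without such a comparison.

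## 1 Introduction

A prediction set reports the uncertainty of a prediction by listing the plausible outcomes. When one fitted set will be used many times, it is natural to require that, with high probability over the data, its error rate on future observations be small. This *probably approximately correct* (PAC) requirement goes back to the tolerance regions of Wilks (1941). Inductive conformal prediction meets it when past and future observations have the same distribution (Vovk, 2013).

Under *covariate shift*, the distribution of the covariates changes, while that of the outcome given the covariates does not. For a known shift, Tibshirani et al. (2019) obtained marginal coverage, and Park et al. (2022) and Pournaderi (2026) obtained PAC-type guarantees. For an unknown shift, Yang et al. (2024) proposed a doubly robust calibration.

Qiu, Dobriban and Tchetgen Tchetgen (2023), henceforth QDT, proposed PredSet-1Step for an unknown shift. Their main result, Corollary 1 of that paper, states that

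$$
\Pr(\text{target miscoverage}\le\alpha_{\rm error})\ \ge\ 1-\alpha_{\rm conf}-\mathscr C\,\Delta_{n,\epsilon}. \tag{1}
$$

Here $\Delta_{n,\epsilon}$ is essentially $(\sqrt n\,b_n)^{1/2}$, where $b_n$ is the product bias of two nuisance estimators. Their proof passes through pathwise differentiability, an efficiency theorem based on entropy bounds, a separate analysis of the variance estimator, and a general theorem on Wald intervals. The closest other arguments we know, by Chernozhukov et al. (2023) and Qiu (2025), concern related estimators. They too control the estimator and its variance by separate tail bounds, with cutoffs that must then be balanced.

In this paper, we bound the error of the whole confidence limit at once, using the triangle inequality. The bound is a maximum of remainders attached to *half-folds*. Each remainder ignores the other half of its fold, and the randomness of that half converts the expected remainder directly into a coverage error. No cutoff has to be chosen. The error in the confidence level is then at most a constant times

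$$
\sqrt n\,b_n+\rho_n+n^{-1/2},
$$

where $\rho_n$ is the expected $L^2$ error of the nuisance estimators.

One qualification concerns (1) itself. In the last step of their coverage analysis, QDT assert that the product bias term dominates $\rho_n$ and $n^{-1/2}$. This does not follow from their numbered conditions, and under those conditions alone (1) is false. We prove our bound without this assertion, and we obtain (1) whenever the assertion holds.

Section 2 gives the setting and Section 3 the idea of the proof. Section 4 states the results, and Section 5 gives the counterexamples. All proofs are in the Supplementary Material, where Sections S1.1–S1.3 contain the entire proof of the main result.

## 2 Problem setup and assumptions

### 2.1 Basic setting

We observe independent copies $O_1,\dots,O_n$ of $O=(A,X,AY)\sim P$. Here $X$ is a covariate and $Y$ is an outcome. The indicator $A$ equals one in the source population and zero in the target population, where $Y$ is not observed. For a fixed score $s$ and a threshold $\tau\in[-\infty,\infty]$, put

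$$
C_\tau(x)=\{y:s(x,y)\ge\tau\},\qquad Z_\tau=\mathbf 1\{Y\notin C_\tau(X)\},\qquad \psi_\tau=\mathbb E[Z_\tau\mid A=0].
$$

Fix $\alpha_{\rm error},\alpha_{\rm conf}\in(0,1)$. The prediction set with an estimated threshold $\hat\tau$ is *asymptotically PAC* (APAC) if $\Pr(\psi_{\hat\tau}\le\alpha_{\rm error})\ge1-\alpha_{\rm conf}-o(1)$.

For a possibly random function $f$, write $Pf=\int f\,dP$ and $\|f\|=(Pf^2)^{1/2}$. For a set $J$ of indices, write $P_Jf=|J|^{-1}\sum_{i\in J}f(O_i)$ and $\|f\|_J=(P_Jf^2)^{1/2}$. The law of $X$ given $A=a$ is $P_{X\mid a}$. The norms of $L^2(P_{X\mid1})$ and $L^2(P_{X\mid0})$ are $\|\cdot\|_{\rm src}$ and $\|\cdot\|_{\rm tgt}$. The standard normal distribution function is $\Phi$, and $z=\Phi^{-1}(1-\alpha_{\rm conf})$.

### 2.2 Identification

We number the conditions as in QDT.

**Condition 1** (Both populations are sampled). $\gamma_0:=\Pr(A=1)\in(0,1)$.

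**Condition 2** (Covariate shift). The law of $Y$ given $X$ is the same in both populations.

**Condition 3** (Dominance). The likelihood ratio $w_0=dP_{X\mid0}/dP_{X\mid1}$ exists.

**Condition 4** (Bounded shift). For some $\delta>0$, the propensity score $g_0(x):=\Pr(A=1\mid X=x)$ exceeds $\delta$ for all $x$.

Set

$$
p=1-\gamma_0,\qquad r_0=\frac{1-g_0}{g_0},\qquad e_{0,\tau}(x)=\mathbb E[Z_\tau\mid X=x,A=1].
$$

Conditions 2 and 3 give $\psi_\tau=\mathbb E[e_{0,\tau}(X)\mid A=0]$, and Condition 4 gives $1+r_0\le1/\delta$. Since $g_0r_0=1-g_0$, every bounded function $f$ of $X$ satisfies

$$
P[A\,r_0f]=P[(1-A)f]. \tag{2}
$$

## 3 Overview and preliminaries of the proof

The selected threshold can be invalid only if the confidence upper bound (CUB) fails at one deterministic threshold. At that threshold we compare the centered and scaled CUB, $T$, with an oracle version $T_0$, which is a sum of independent variables plus a constant. If exactly one of $T$ and $T_0$ is positive, then $|T_0|\le|T-T_0|$. So we need the probability that a sum of independent variables falls in a short window of random width.

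### 3.1 Windows of random width

Apart from elementary inequalities, we use only the Berry–Esseen theorem (Berry, 1941; Esseen, 1942). The constant one below is admissible by van Beek (1972). If $\xi_1,\dots,\xi_k$ are i.i.d. with mean zero and variance $\sigma^2>0$, and $|\xi_i|\le M$, then

$$
\sup_t\left|\Pr\left(\frac{\xi_1+\dots+\xi_k}{\sigma\sqrt k}\le t\right)-\Phi(t)\right|\le\frac{\mathbb E|\xi_1|^3}{\sigma^3\sqrt k}\le\frac{M}{\sigma\sqrt k}. \tag{3}
$$

**Lemma 1** (A window that ignores part of the sample). *Let $PD=0$, $PD^2=\sigma^2>0$ and $|D|\le M$, where $M\ge1$. Put $W=n^{-1/2}\sum_{i=1}^nD(O_i)$. Let $K$ be a fixed set of at least $\kappa n$ indices, where $\kappa>0$, and let $R\ge0$ be a function of $(O_i)_{i\notin K}$. Then, for every real $t$,*

$$
\Pr(|W-t|\le R)\le\frac{M}{\sigma\sqrt\kappa}\left\{\mathbb E(R\wedge1)+2n^{-1/2}\right\}.
$$

The unused block $K$ is what makes the bound linear in $R$. For comparison, let $W$ be standard normal and $R=a\mathbf 1\{|W|\le a\}$ with $a$ small. Then $\Pr(|W|\le R)$ has order $a$, although $\mathbb ER$ has order $a^2$.

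A cross-fitting remainder has no unused block: it is evaluated on one fold and trained on all the others. Halving the fold creates one.

### 3.2 The oracle sum

Define

$$
U_{0,\tau}=A\,r_0\,(Z_\tau-e_{0,\tau})+(1-A)(e_{0,\tau}-\psi_\tau),\qquad \sigma_\tau=\|U_{0,\tau}\|/p. \tag{4}
$$

Both summands of $U_{0,\tau}$ have mean zero, and $|U_{0,\tau}|\le1/\delta$. The oracle sum is

$$
W_\tau=\frac1{p\sqrt n}\sum_{i=1}^nU_{0,\tau}(O_i).
$$

The function $U_{0,\tau}/p$ is the efficient influence function (Hahn, 1998; QDT, Theorem 1), but we do not use this fact.

## 4 PredSet-1Step

### 4.1 The cross-fit estimator

We recall the procedure of QDT. Let $\mathcal T_n$ be a given finite set of thresholds. Split the indices at random into a fixed number $V\ge2$ of folds $I_1,\dots,I_V$ of roughly equal size, which we take to mean $|I_v|\ge n/(2V)$. After relabeling the observations, the folds may be regarded as deterministic.

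From the data outside $I_v$, form estimators $g_v$ of $g_0$ and $e_{v,\tau}$ of $e_{0,\tau}$, with values in $(0,1]$ and $[0,1]$ respectively. They are otherwise arbitrary. If they use independent randomization, we include it whenever we condition on part of the data. Put

$$
r_v=\frac{1-g_v}{g_v},\qquad p_v=P_{I_v}(1-A),\qquad m_{v,\tau}=\frac{P_{I_v}[(1-A)e_{v,\tau}]}{p_v}.
$$

The one-step estimator and the estimated standard deviation in fold $v$ are

$$
\begin{aligned}
\hat\psi_{v,\tau}&=m_{v,\tau}+p_v^{-1}P_{I_v}[A\,r_v(Z_\tau-e_{v,\tau})],\\
\hat\sigma_{v,\tau}&=p_v^{-1}\big\|A\,r_v(Z_\tau-e_{v,\tau})+(1-A)(e_{v,\tau}-m_{v,\tau})\big\|_{I_v}.
\end{aligned} \tag{5}
$$

These are the formulas of QDT after cancelling the factor $1-p_v$. If a fold contains only one population, they may be defined arbitrarily.

### 4.2 The Wald CUB and the selected threshold

The folds are pooled to give the CUB $\lambda_n(\tau)$:

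$$
\hat\psi_\tau=\sum_v\frac{|I_v|}n\hat\psi_{v,\tau},\qquad
\hat\sigma_\tau^2=\sum_v\frac{|I_v|}n\hat\sigma_{v,\tau}^2,\qquad
\lambda_n(\tau)=\hat\psi_\tau+\frac{z\hat\sigma_\tau}{\sqrt n}. \tag{6}
$$

PredSet-1Step selects

$$
\hat\tau=\max\{\tau\in\mathcal T_n:\ \lambda_n(\tau')<\alpha_{\rm error}\text{ for all }\tau'\in\mathcal T_n\text{ with }\tau'\le\tau\}. \tag{7}
$$

If this set is empty, we take $\hat\tau=-\infty$, which gives miscoverage zero.

We measure the nuisance errors by

$$
B_{v,\tau}=\int(r_v-r_0)(e_{v,\tau}-e_{0,\tau})\,dP_{X\mid1},\qquad
L_{v,\tau}=\|r_v-r_0\|_{\rm src}+\|e_{v,\tau}-e_{0,\tau}\|_{\rm tgt},
$$

and set

$$
\eta_n=n^{-1/2}+\max_{v,\tau}\mathbb E\left[1\wedge\left(\sqrt n\,|B_{v,\tau}|+L_{v,\tau}\right)\right]. \tag{8}
$$

Maxima range over $1\le v\le V$ and $\tau\in\mathcal T_n$. The quantity in brackets is read as one if $L_{v,\tau}=\infty$.

From now on, $\mathscr C\ge1$ is a constant that may change between occurrences. It depends only on $\gamma_0,\delta,V,\alpha_{\rm error}$ and $\alpha_{\rm conf}$, all of which QDT also hold fixed. We assume $n\ge4V$, since otherwise the coverage bounds below hold by enlarging $\mathscr C$.

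Cut each fold into two fixed *half-folds* whose sizes differ by at most one. Each has at least $n/(6V)$ elements.

**Lemma 2** (Half-fold remainders). *Assume Conditions 1–4 and fix $\tau\in\mathcal T_n$. Put*

$$
T=\sqrt n\,\{\lambda_n(\tau)-\psi_\tau\},\qquad T_0=W_\tau+z\sigma_\tau.
$$

*There are an event $G$ with $\Pr(G^c)\le\mathscr C/n$ and variables $R_J\ge0$, indexed by the $2V$ half-folds, such that:*

*(a) if $J\subset I_v$, then $R_J$ is a function of the data outside $I_v\setminus J$;*

*(b) $\mathbb E(R_J\wedge1)\le\mathscr C\eta_n$;*

*(c) $|T-T_0|\le\mathscr C\max_JR_J$ almost surely on $G$.*

The two lemmas give the coverage of the CUB, and from it the main result.

**Theorem 1** (Coverage of the Wald CUB). *Under Conditions 1–4, every $\tau\in\mathcal T_n$ with $\sigma_\tau>0$ satisfies*

$$
\left|\Pr\{\psi_\tau<\lambda_n(\tau)\}-(1-\alpha_{\rm conf})\right|\le\mathscr C\,\eta_n/\sigma_\tau.
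$$

**Corollary 1** (Main result). *Under Conditions 1–4,*

$$
\Pr(\psi_{\hat\tau}\le\alpha_{\rm error})\ge1-\alpha_{\rm conf}-\mathscr C\,\eta_n.
$$

*In particular, PredSet-1Step is APAC whenever $\eta_n\to0$.*

### 4.3 The original form of the guarantee

QDT impose four more conditions.

**Condition 5** (Bounded estimated odds). With probability at least $1-q_n$, where $q_n\to0$, we have $\inf_{v,x}g_v(x)>\delta$.

**Condition 6** (Nuisance rates). Each of the following has expectation tending to zero:

$$
\max_{v,\tau}\|e_{v,\tau}-e_{0,\tau}\|_{\rm tgt},\qquad
\max_v\|r_v-r_0\|_{\rm tgt},\qquad
\sqrt n\max_{v,\tau}\int|r_v-r_0|\,|e_{v,\tau}-e_{0,\tau}|\,dP_{X\mid1}.
$$

**Condition 7** (Degenerate thresholds). $e_{v,\tau}=e_{0,\tau}$ whenever $\sigma_\tau=0$.

**Condition 8** (Variance gap). At the smallest $\tau\in\mathcal T_n$ with $\psi_\tau>\alpha_{\rm error}$, the variance $\sigma_\tau^2$ is either zero or larger than a fixed $\epsilon>0$.

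We never need Conditions 7 and 8. Put

$$
b_n=\max_{v,\tau}\mathbb E|B_{v,\tau}|,\qquad
\rho_n=\max_{v,\tau}\mathbb E\left[\|r_v-r_0\|_{\rm src}+\|e_{v,\tau}-e_{0,\tau}\|_{\rm src}\right].
$$

The error term in (1) is

$$
\Delta_{n,\epsilon}=\epsilon^{-1/4}n^{1/4}b_n^{1/2}+q_n.
$$

Write $\lesssim$ for an inequality up to a factor that does not depend on $n$. In the proof of their Theorem 4, QDT discard all other error terms by asserting that, in a nonparametric model,

$$
n^{-1/2}\lesssim\rho_n\lesssim n^{1/4}b_n^{1/2}. \tag{9}
$$

**Corollary 2** (The guarantee of QDT). *Assume Conditions 1–6 and fix $\epsilon>0$.*

*(i) We have $\Delta_{n,\epsilon}\to0$ and*

$$
\Pr(\psi_{\hat\tau}\le\alpha_{\rm error})\ge1-\alpha_{\rm conf}-\mathscr C\left(\epsilon^{1/4}\Delta_{n,\epsilon}+\rho_n+n^{-1/2}\right).
$$

*Hence (1) holds, with a constant independent of $n$, whenever $\rho_n+n^{-1/2}\lesssim\Delta_{n,\epsilon}$. In particular, it holds under (9).*

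*(ii) Without any comparison of rates, PredSet-1Step is APAC if $g_0(X)<1$ almost surely, or if $\max_v\|r_v-r_0\|_{\rm src}\to0$ in probability.*

**Remark 1.** Suppose that the root mean square errors of $r_v$ and $e_{v,\tau}$ in $\|\cdot\|_{\rm src}$ are at most $a_n$ and $a_n'$, where $a_n,a_n'\ge n^{-1/2}$. Then $b_n\le a_na_n'$ by the Cauchy–Schwarz inequality, and $\rho_n+n^{-1/2}\le3\sqrt n\,a_na_n'$. So the error in Corollary 1 is $O(\sqrt n\,a_na_n')$. This is the square of the rate $n^{1/4}(a_na_n')^{1/2}$ that QDT describe as typical.

## 5 Counterexamples

Neither part of Corollary 2 remains true if its proviso is removed.

**Proposition 1** (Limits of the guarantee). *Let $\alpha_{\rm conf}\le1/2$ and $V=2$, and let $n\to\infty$ through even integers. Each of the following occurs for a fixed distribution and suitable candidate sets and estimators, with Conditions 1–8 satisfied and $\Delta_{n,\epsilon}=0$.*

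*(a) For any prescribed $\beta\in(0,1/2)$, both $\rho_n$ and $\eta_n$ have exact order $n^{-\beta}$, and $\Pr(\psi_{\hat\tau}>\alpha_{\rm error})\ge\alpha_{\rm conf}+c\,n^{-\beta}$ for some $c>0$ and all large $n$.*

*(b) $\liminf_n\Pr(\psi_{\hat\tau}>\alpha_{\rm error})>\alpha_{\rm conf}$.*

Part (a) shows that (1) needs a comparison such as (9), and that the order $\eta_n$ in Corollary 1 can be attained. In part (b), the estimated odds are inconsistent on a region that only the source population visits. The target norm in Condition 6 does not detect this. The proofs of QDT, like ours, use the source norm for the odds.

## 6 Conclusion

The guarantee for PredSet-1Step follows from the Berry–Esseen theorem and the triangle inequality, once each remainder is made to ignore part of the sample. The same step replaces the square root in the original rate by a linear bound. We have kept the number of folds fixed and have not tried to optimize the dependence on it.

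---

# Supplementary Material

## S1 Proofs

### S1.1 Windows of random width (Lemma 1)

Condition on the data outside $K$. The event $|W-t|\le R$ then says that $\sum_{i\in K}D(O_i)/(\sigma\sqrt{|K|})$ lies in a fixed interval of length at most $2R/(\sigma\sqrt\kappa)$. The normal density is less than $1/2$, so by (3) the conditional probability is at most

$$
\frac{R+2Mn^{-1/2}}{\sigma\sqrt\kappa}.
$$

When $R>1$, use instead the trivial bound $1\le M/(\sigma\sqrt\kappa)$. Taking expectations proves the lemma. $\square$

### S1.2 Half-fold remainders (Lemma 2)

Drop the subscript $\tau$. Let $U_v$ be the function in (4) with $(r_v,e_v)$ in place of $(r_0,e_0)$, and put

$$
H_v=U_v-U_0=A(r_v-r_0)(Z-e_v)+(1-A-Ar_0)(e_v-e_0).
$$

By (2), the second summand has mean zero and second moment $P[(1-A)(1+r_0)(e_v-e_0)^2]$. In the first summand, $|Z-e_v|\le1$ and $Z$ has conditional mean $e_0$. Hence

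$$
PH_v=-\gamma_0B_v,\qquad\|H_v\|\le\delta^{-1/2}L_v. \tag{S1}
$$

Consider the fixed vector-valued function

$$
F=\left(A,\ U_0,\ (1-A)U_0,\ U_0^2/\|U_0\|\right),
$$

whose last coordinate is taken to be zero if $\|U_0\|=0$. Since $|U_0|\le1/\delta$, its Euclidean norm satisfies $P|F|^2\le1+3\delta^{-2}$. For any nonempty $J\subseteq I_v$, define

$$
d_J=|P_JF-PF|,\qquad R_J=\max\left\{\sqrt n\,|P_JH_v|,\ \|H_v\|_J,\ d_J,\ \sqrt n\,d_J^2\right\}.
$$

**Part (a).** The variable $R_J$ uses only the data in $J$ and the data outside $I_v$.

**Part (b).** Let $J\subset I_v$ be a half-fold, and let $\mathbb E_v$ denote expectation given the data outside $I_v$. Under this conditioning, $H_v$ is fixed and the observations in $J$ are i.i.d. Second moments give

$$
\mathbb E_v|P_JH_v|\le|PH_v|+\frac{\|H_v\|}{\sqrt{|J|}},\qquad
\mathbb E_v\|H_v\|_J\le\|H_v\|,\qquad
\mathbb E_vd_J^2\le\frac{P|F|^2}{|J|}.
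$$

By (S1) and $|J|\ge n/(6V)$,

$$
\mathbb E_vR_J\le\mathscr C\left(\sqrt n\,|B_v|+L_v+n^{-1/2}\right).
$$

Now use $\mathbb E_v(R_J\wedge1)\le1\wedge\mathbb E_vR_J$ and take expectations.

**Part (c).** Let $G$ be the event that $|p_v-p|\le p(1-p)/2$ for all $v$. Chebyshev's inequality gives $\Pr(G^c)\le\mathscr C/n$. We work on $G$, where $p/2\le p_v<1$.

First consider a whole fold $I=I_v$. Almost surely, each of

$$
|p_v-p|,\qquad|P_IU_0|,\qquad|P_I[(1-A)U_0]|,\qquad\big|\|U_0\|_I-\|U_0\|\big|
$$

is at most $d_I$. The last is zero if $\|U_0\|=0$, and otherwise we use $|a-b|\le|a^2-b^2|/b$ for $a\ge0$ and $b>0$.

By (5), $\hat\psi_v-\psi=P_IU_v/p_v$. Therefore

$$
\sqrt n\left|\hat\psi_v-\psi-\frac{P_IU_0}p\right|
=\sqrt n\left|\frac{P_IH_v}{p_v}+\frac{(p-p_v)P_IU_0}{p\,p_v}\right|\le\mathscr CR_I. \tag{S2}
$$

Also by (5), $p_v\hat\sigma_v=\|U_0+H_v-(1-A)(m_v-\psi)\|_I$, where

$$
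|m_v-\psi|=\frac{|P_I[(1-A)(U_0+H_v)]|}{p_v}\le\frac{d_I+\|H_v\|_I}{p_v}.
$$

Since $\|U_0\|=p\sigma$ and $\sigma\le1/(p\delta)$, the triangle inequality gives

$$
p_v|\hat\sigma_v-\sigma|\le\|H_v\|_I+|m_v-\psi|+\big|\|U_0\|_I-\|U_0\|\big|+\sigma|p-p_v|\le\mathscr CR_I. \tag{S3}
$$

The quantities $\hat\psi$ and $W/\sqrt n$ are averages of $\hat\psi_v$ and $P_{I_v}U_0/p$ with the same weights. The pooled $\hat\sigma$ lies between the smallest and largest $\hat\sigma_v$. So (S2) and (S3) yield

$$
|T-T_0|\le\mathscr C\max_vR_{I_v}.
$$

Finally, let $J$ and $J'$ be the halves of $I=I_v$. Then $P_I$ is a convex combination of $P_J$ and $P_{J'}$. Each of $|P_IH_v|$, $P_IH_v^2$ and $d_I$ is a convex function of $P_I$, so it is at most the larger of its values on the two halves. Thus $R_I\le\max(R_J,R_{J'})$, which proves (c). $\square$

### S1.3 Coverage of the CUB and the main result (Theorem 1 and Corollary 1)

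*Proof of Theorem 1.* Take $D=U_0/p$ and $M=1/(p\delta)$. By (3),

$$
|\Pr(T_0>0)-(1-\alpha_{\rm conf})|\le M/(\sigma\sqrt n).
$$

If exactly one of $T$ and $T_0$ is positive, then $|T_0|\le|T-T_0|$. By Lemma 2(c) and a union bound,

$$
|\Pr(T>0)-\Pr(T_0>0)|\le\Pr(G^c)+\sum_J\Pr(|W+z\sigma|\le\mathscr CR_J).
$$

For a half-fold $J\subset I_v$, Lemma 2(a) lets us apply Lemma 1 with $K=I_v\setminus J$ and $\kappa=1/(6V)$. By Lemma 2(b), each of the $2V$ summands is at most $\mathscr C\eta_n/\sigma$. So is $\Pr(G^c)$, because $\sigma\le M$. Since $T>0$ means $\psi_\tau<\lambda_n(\tau)$, the theorem follows. $\square$

*Proof of Corollary 1.* Write $\alpha=\alpha_{\rm error}$. If no candidate has $\psi_\tau>\alpha$, there is nothing to prove. Otherwise let $\tau$ be the smallest such candidate, which is deterministic, and drop it from the notation. If $\psi_{\hat\tau}>\alpha$, then $\hat\tau\ge\tau$, and (7) gives $\lambda_n<\alpha$. It is therefore enough to show that

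$$
\Pr(\lambda_n<\alpha)\le\alpha_{\rm conf}+\mathscr C\eta_n.
$$

*Case 1: $\alpha<\psi\le(1+\alpha)/2$.* The function $Q=AZ+(1-A)e_0$ takes values in $[0,1]$. By (2),

$$
P[U_0Q]=P[Ar_0e_0(1-e_0)]+P[(1-A)e_0(e_0-\psi)]=p\,\psi(1-\psi).
$$

On the other hand, $P[U_0Q]=P[U_0(Q-\tfrac12)]\le\|U_0\|/2=p\sigma/2$. Hence $\sigma\ge2\psi(1-\psi)\ge\alpha(1-\alpha)$. Theorem 1 gives

$$
\Pr(\lambda_n<\alpha)\le\Pr(\lambda_n\le\psi)\le\alpha_{\rm conf}+\mathscr C\eta_n.
$$

*Case 2: $\psi>(1+\alpha)/2$.* Put $c=(1-\alpha)/4$. If $\lambda_n<\alpha$, then $|T|>2c\sqrt n$. On $G$, Lemma 2(c) then forces either $|T_0|>c\sqrt n$ or $\mathscr CR_J>c$ for some $J$. We have $\mathbb E|T_0|\le(1+|z|)\sigma\le\mathscr C$. Markov's inequality, applied to $|T_0|$ and to each $R_J\wedge1$, together with Lemma 2(b), gives $\Pr(\lambda_n<\alpha)\le\mathscr C\eta_n$. $\square$

### S1.4 The original form of the guarantee (Corollary 2)

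(i) Conditions 5 and 6 give $q_n\to0$ and $\sqrt n\,b_n\to0$, so $\Delta_{n,\epsilon}\to0$. By (2), $w_0=\gamma_0r_0/p\le\mathscr C$, so $\|\cdot\|_{\rm tgt}\le\mathscr C\|\cdot\|_{\rm src}$. Since $1\wedge x\le\sqrt x$,

$$
\eta_n\le(1\wedge\sqrt n\,b_n)+\mathscr C\rho_n+n^{-1/2}\le\epsilon^{1/4}\Delta_{n,\epsilon}+\mathscr C\rho_n+n^{-1/2}.
$$

Now apply Corollary 1.

(ii) If $\max_v\|r_v-r_0\|_{\rm src}\to0$ in probability, then $\eta_n\to0$ by Condition 6 and bounded convergence. Suppose instead that $g_0(X)<1$ almost surely, so that $w_0(X)>0$ almost surely. On the event in Condition 5, $|r_v-r_0|\le1/\delta$. Hence, for every $t>0$,

$$
\|r_v-r_0\|_{\rm src}^2\le t^{-1}\|r_v-r_0\|_{\rm tgt}^2+\delta^{-2}P_{X\mid1}(w_0\le t).
$$

Letting $n\to\infty$ and then $t\to0$ reduces this case to the previous one. $\square$

### S1.5 Counterexamples (Proposition 1)

This subsection is not used in the proofs above.

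**Construction.** Let $(A,X)$ be uniform on the five points

$$
(1,-1),\quad(1,0),\quad(1,1),\quad(0,-1),\quad(0,1).
$$

Let $Y$ be uniform on $[0,1]$ and independent of $(A,X)$, and let $s(x,y)=y$. Take the single candidate $\tau=\alpha_{\rm error}+1/n$. For large $n$,

$$
r_0(x)=|x|,\qquad e_0=\psi=\tau,\qquad U_0=A|X|(Z-\psi),\qquad\sigma^2=\tfrac52\psi(1-\psi).
$$

Use two folds of size $n/2$, and put $S_1=\sqrt{n/2}\,P_{I_1}U_0/\|U_0\|$. Take $(u,u')=(n^{-\beta},0)$ for part (a) and $(u,u')=(0,1)$ for part (b). Define

$$
e_1(x)=e_2(x)=\psi+\frac x{\sqrt n},\qquad r_1=r_0,\qquad
r_2(x)=|x|+\mathbf 1\{S_1>0\}\left\{u|x|+u'(1-|x|)\right\}.
$$

Each estimator uses only data outside its own fold.

Conditions 1–5 hold with $\delta=1/4$ and $q_n=0$. Condition 6 holds because its three quantities are at most $n^{-1/2}$, $u$ and $u$. Conditions 7 and 8 hold because $\sigma$ is bounded away from zero at the only candidate. The function $r_v-r_0$ is even and $e_v-e_0$ is odd, so $B_v=0$ and $\Delta_{n,\epsilon}=0$. In part (a), both $\rho_n$ and $\eta_n$ have exact order $n^{-\beta}$, since $\Pr(S_1>0)\to1/2$.

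**Expansion of the statistic.** Put $\theta=\{(1+u)^2+(u')^2/2\}^{1/2}\in[1,2]$ and $\tilde U_v=Ar_v(Z-\psi)$. Then $P\tilde U_v=0$ and $\|\tilde U_v\|=\ell_v\|U_0\|$. Here $\ell_1=1$, while $\ell_2$ equals $\theta$ if $S_1>0$ and one otherwise. Given the first fold,

$$
S_2=\sqrt{n/2}\,P_{I_2}\tilde U_2/\|\tilde U_2\|
$$

is a standardized sum of uniformly bounded i.i.d. variables.

The function $\sqrt n\,(U_v-\tilde U_v)=X(1-A-Ar_v)$ is bounded and has mean zero. Apply Hoeffding's inequality in each fold, conditionally on the other fold, to this function and to $A$, $\tilde U_v$ and $\tilde U_v^2$. With probability $1-O(1/n)$, all these fold averages are within $O(\sqrt{\log n/n})$ of their means. Also $|e_v-m_v|\le2n^{-1/2}$. On this event, (5) gives, with $\zeta_n=n^{-1/2}\log n$,

$$
\sqrt n\,(\hat\psi_v-\psi)=\sqrt2\,\sigma\ell_vS_v+O(\zeta_n),\qquad\hat\sigma_v=\sigma\ell_v+O(\zeta_n).
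$$

The implied constants are deterministic. By (6),

$$
T=\frac\sigma{\sqrt2}\left\{S_1+\ell_2S_2+z\sqrt{1+\ell_2^2}\right\}+O(\zeta_n).
$$

**Probability of failure.** The event $\psi_{\hat\tau}>\alpha_{\rm error}$ is the event $T<-n^{-1/2}$. Applying (3) to $S_2$, given the first fold, shows that its probability is $\mathbb Ef_\theta(S_1)+O(\zeta_n)$, where

$$
f_\theta(t)=\begin{cases}\Phi(-t-z\sqrt2),&t\le0,\\[2pt] \Phi\left(-t/\theta-z\sqrt{1+\theta^{-2}}\right),&t>0.\end{cases}
$$

The total variation of $f_\theta$ is at most three. By (3) and integration by parts, we may replace $S_1$ by a standard normal variable $N$ at a cost of $O(n^{-1/2})$.

We have $\mathbb Ef_1(N)=\Phi(-z)=\alpha_{\rm conf}$. Since $z\ge0$ and $1\le\theta\le2$,

$$
\mathbb Ef_\theta(N)-\alpha_{\rm conf}\ge\int_0^1\left\{\Phi(-t/\theta-z\sqrt2)-\Phi(-t-z\sqrt2)\right\}d\Phi(t)\ge c\,(\theta-1),
$$

where $c>0$ depends only on $z$. Therefore

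$$
\Pr(\psi_{\hat\tau}>\alpha_{\rm error})\ge\alpha_{\rm conf}+c\,(\theta-1)-O(\zeta_n).
$$

In part (a), $\theta-1=n^{-\beta}$. In part (b), $\theta-1=\sqrt{3/2}-1$. Both claims follow. $\square$

## S2 Literature on the ingredients of the proof

The procedure and its APAC guarantee are due to QDT. The reduction to the smallest invalid threshold is the argument of their Theorem 5, which adapts Bates et al. (2021). The product form of the bias and the conditional second moment bounds are standard in the analysis of cross-fitting (Chernozhukov et al., 2018). Comparing empirical standard deviations by the triangle inequality is also standard; Chernozhukov and Shi (2026) give a recent instance.

Chernozhukov et al. (2023) prove a finite-sample normal approximation for debiased estimators standardized by their true variance. They add a separate theorem for the variance estimator, which assumes bounded estimated weights. Their argument replaces the remainder by a deterministic high-probability bound. With only the first moments available here, that step would give the error $\eta_n^{1/2}$. This contains $\rho_n^{1/2}$, which (9) does not control.

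Qiu (2025) bounds the coverage error of Wald intervals with an estimated variance when the propensity score is known. For a fixed number of folds, his cross-fit bound involves the power $2/3$ of the root mean square nuisance error. It becomes linear up to logarithms under additional tail conditions. QDT also state a linear rate, in their Section S4.1, for the case in which one nuisance function is known.

Keeping a block of a linear statistic independent of a remainder is a classical device in Berry–Esseen proofs for U-statistics (Chan and Wierman, 1977; Callaert and Janssen, 1978). Chen and Shao (2007) treat general windows of random width through the effect of removing one observation, and Lemma 1 is an elementary substitute for their inequality. The step we have not seen elsewhere is the passage from folds to half-folds in Lemma 2, which makes this substitute sufficient for arbitrary nuisance estimators.
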